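# Minimizing the Age of Information of Cognitive Radio-Based IoT Systems When Every Primary Return Is Protected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary IoT device sends status updates in the idle periods of an unslotted primary user (PU). The known age-optimal threshold policy limits the collision probability averaged over the returns of a Markov PU, but it hits some returns with probability one. We ask how small the Age of Information (AoI) can be when every return of every PU must be hit with probability at most $\eta$. We assume perfect sensing and acknowledgments, and that the device learns after each slot whether the PU returned in it. Against PUs that ignore collisions, one policy that uses no traffic model stochastically minimizes the AoI at every time on every traffic trace. On a Markov PU its average AoI is at most the golden ratio times that of the threshold policy, and this constant is sharp. We then require protection of PUs that react to their collisions, and measure the AoI on the Markov PU. We find an exactly optimal policy when the PU is slow relative to $\eta$ or the link has no outage. For all Markov PUs and outage probabilities, we find the limit as $\eta\to0$ of the ratio between the minimum AoI and the AoI of memoryless access. It is an explicit series, obtained from a pantograph equation, and lies strictly between $1/2$ and $1$.

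## I. Introduction

Cognitive radio lets a secondary IoT device (SIoT) use a licensed band while its PU is silent. An unslotted PU may return in the middle of a secondary transmission, so even perfect sensing cannot prevent collisions. Wang, Chen, Gu, Li and Vucetic [1] minimized the average AoI [2] of such a device for a two-state Markov PU, subject to a bound on the long-run fraction of returns that collide. Their optimal policy transmits in idle slots once the AoI reaches a threshold. Their benchmark, the throughput-optimal policy, transmits in each idle slot with a fixed probability $\eta$.

These two policies cause collisions at the same rate, but they protect the PU very differently. The benchmark hits each return with probability $\eta$, whatever the PU does. The threshold policy is certain to hit a PU that returns in the first idle slot after a long busy period, and it is certain to hit an equally prompt retransmission. Its guarantee depends on the traffic model. Measured WLAN idle times are not exponential [3], and real PUs react to secondary activity [4], [5].

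How much of the threshold policy's advantage survives if the SIoT must give the benchmark's guarantee? To our knowledge, this question has not been studied.

### A. Contributions

We use the model of [1] with one added observation: after each slot, the SIoT knows whether the PU returned in it.

- We introduce *rank policies*, which store a single number. To any PU that observes only its own collisions, they are indistinguishable from the benchmark (Lemma 1).
- For protection against non-reacting PUs, we find a policy that is optimal on every trace, and we give its AoI on the Markov PU in closed form (Theorem 1).
- For protection against reacting PUs, we bound the AoI on the Markov PU by a scalar dynamic program. Rank policies attain the bound for slow PUs and for outage-free links (Theorem 2). For all parameters we obtain the exact leading constant as $\eta\to0$ (Theorem 3).
- On Markov PUs, the policy of Theorem 1 loses at most the sharp factor $(1+\sqrt5)/2$ to the threshold policy. If the PU is idle at least half of the time, it loses at most $(1+\sqrt3)/2$ (Theorem 4).

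### B. Related Work

Other AoI studies of cognitive radio, such as [6], [7], also assume a stochastic PU model. Throughput has been optimized for known general idle-time laws [8] and under per-slot collision constraints in slotted Markov models [9]. These works do not optimize AoI under a guarantee that holds for all traffic.

The closest model-free AoI result we know is by Tseng and Hsu [10]. They obtain an asymptotically $e/(e-1)$-competitive algorithm for AoI plus transmission cost on an arbitrary fixed ON/OFF trace. We use their decomposition of the AoI into windows. Uniform random offsets appear there and in patrol scheduling [11], and patrols watched by the attacker are studied in [12]. Theorem 1 applies the oldest-first rule for symmetric networks [13] to a continuum of virtual copies of one device.

The main new difficulty is that a collision reveals part of the SIoT's schedule. We treat this with the belief-splitting viewpoint of Aumann and Maschler [14], and our register is rescaled as in posterior matching [15]. For pantograph equations, see [16].

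## II. System Model and Problem Formulation

### A. PU Model

Each slot $t=1,2,\dots$ has a type $Z_t$:

- *busy* ($\mathsf B$) if the PU is active at its start;
- *clear* ($\mathsf C$) if the PU is silent throughout;
- a *return* ($\mathsf R$) otherwise.

Slots of types $\mathsf C$ and $\mathsf R$ are *idle*. Let $a_t\in\{0,1\}$ indicate a secondary transmission. The PU's *record* is
$$H_t=\big(Z_s,\ a_s\mathbf 1\{Z_s=\mathsf R\}\big)_{s\le t}.$$

A *fixed* PU is any deterministic sequence of types. A *reactive* PU draws $Z_t$ from any distribution depending on $H_{t-1}$.

The *Markov* PU of [1] has independent exponential idle and busy periods with means $1/\alpha$ and $1/\beta$. We start it in steady state and put
$$p_I=\frac{\beta}{\alpha+\beta},\quad p_B=1-p_I,\quad \lambda=e^{-(\alpha+\beta)},\quad b=p_I(1-\lambda),\quad h=1-e^{-\alpha}.$$
An idle slot is a return with probability $h$ and is followed by a busy slot with probability $bp_B/p_I$. A busy slot is followed by an idle one with probability $b$.

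### B. SIoT Model

The SIoT senses whether slot $t$ is idle and may transmit only if it is. It may use private randomness. A transmission in a return slot collides and fails. A transmission in a clear slot succeeds independently with a known probability $p\in(0,1]$.

At the end of the slot the SIoT learns the outcome and $Z_t$. If busy periods last at least one slot, the next sensing result already reveals $Z_t$. This observation does not change the optimum in [1], where the AoI and the sensing result form a Markov state.

The AoI starts at $\Delta_1=1$. It becomes $1$ after a success and otherwise grows by $1$. Let $N_{s,t}$ be the event that slots $s,\dots,t-1$ contain no success. Then $N_{s,t}=\{\Delta_t>t-s\}$ and
$$\Delta_t=\sum_{s=1}^t\mathbf 1\{N_{s,t}\}.\tag{1}$$

### C. PU Protection Requirement

Fix $\eta\in(0,1)$.

**Definition 1.** A policy is *safe* for a class of PUs if $\Pr(a_t=1\mid Z_t=\mathsf R)\le\eta$ for every PU in the class and every $t$ with $\Pr(Z_t=\mathsf R)>0$.

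Safety for reactive PUs is equivalent to
$$\Pr(a_t=1\mid H_{t-1},\,Z_t\ne\mathsf B)\le\eta\tag{2}$$
for all possible records. Indeed, the conditional law of the SIoT's history given a record does not depend on the PU's rule. Moreover, a PU can follow the types in a given record and return at time $t$ only if that record occurs.

### D. Problem Formulation

Let $\bar\Delta(\pi)=\limsup_T T^{-1}\sum_{t\le T}\mathbb E\Delta_t$ be the average AoI of policy $\pi$ on the Markov PU.

**Problem 1.** Find the infimum $\Delta_{\rm fix}$ of $\bar\Delta$ over policies safe for fixed PUs, and its infimum $\Delta_{\rm rea}$ over policies safe for reactive PUs.

We use the constants
$$c=p(1-h),\quad \kappa=\frac hc,\quad \gamma=\frac{\kappa}{1+\kappa},\quad d=\frac{p_B}{b},\quad \mu=\frac1{cp_I},\quad M=\frac\mu\eta .$$
The benchmark has average AoI $d+M$ [1, Sec. V]. Thus $\Delta_{\rm fix}\le\Delta_{\rm rea}\le d+M$.

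## III. Rank Policies

### A. Construction

A *profile* is a nondecreasing 1-Lipschitz function $u$ on $[0,1]$ with $u(0)=0$ and $u(1)=\eta$. The *rank policy* $\pi_u$ stores a number $r$, initially uniform on $[0,1]$. In an idle slot it transmits with probability $u'(r)$. It then updates $r$ as follows.

| Outcome of the slot | New value of $r$ |
|---|---|
| Busy | $r$ |
| Clear, no success | $r-pu(r)$ |
| Clear, success | fresh uniform on $[1-p\eta,1]$ |
| Return, transmitted | $u(r)/\eta$ |
| Return, silent | $(r-u(r))/(1-\eta)$ |

The *greedy* policy $\pi_{\rm g}$ has $u(r)=\min(r,\eta)$, so it transmits when $r<\eta$. The *frozen* policy $\pi_{\rm f}$ is the same, except that it leaves $r$ unchanged in return slots. Neither uses $\alpha$ or $\beta$.

For any policy and any reactive PU, let $x_{s,t}=\Pr(N_{s,t}\mid H_{t-1})$. Conditionally on $H_{t-1}$ and on slot $t$ being idle, put
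$$e=\Pr(a_t=1),\qquad v=\Pr(a_t=1,\ N_{s,t}).$$
By Bayes' rule, $x=x_{s,t}$ is unchanged in a busy slot and otherwise moves to
$$x-pv\ \ \text{(clear)},\qquad \frac ve\ \ \text{(collision)},\qquad \frac{x-v}{1-e}\ \ \text{(return without collision)}.\tag{3}$$

**Lemma 1.** Under $\pi_u$ and any reactive PU, $e=\eta$ and $v=u(x_{s,t})$ for all $s\le t$. Hence $\pi_u$ is safe for reactive PUs, and the PU's record has the same law as under the benchmark. Under $\pi_{\rm f}$ and any fixed PU, every idle slot satisfies $\Pr(a_t=1)=\eta$ and $\Pr(a_t=1,N_{s,t})=\min(\Pr(N_{s,t}),\eta)$.

*Proof:* See Appendix A.

Thus one register applies the same feedback rule to all the windows in (1) at once.

### B. Reduction to a Scalar Problem

For $x\in[0,1]$ let
$$\mathcal A(x)=\{(v,e):0\le v\le x,\ \ 0\le e-v\le1-x,\ \ e\le\eta\}.$$
Define
$$Q_{v,e}F(x)=(1-h)F(x-pv)+heF\Big(\frac ve\Big)+h(1-e)F\Big(\frac{x-v}{1-e}\Big),$$
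where the middle term is $0$ if $e=0$. Applied to $F(x)=x$, this gives $x-cv$.

**Lemma 2.** Suppose $0\le F(x)\le Lx$ on $[0,1]$ for some $L$.

(a) If $F(x)\le x+Q_{v,e}F(x)$ for all $x$ and all $(v,e)\in\mathcal A(x)$, then $\Delta_{\rm rea}\ge d+F(1)/p_I$.

(b) If $u$ is a profile and $F(x)\ge x+Q_{u(x),\eta}F(x)$ for all $x$, then $\bar\Delta(\pi_u)\le d+F(1)/p_I$.

*Proof:* See Appendix A.

## IV. Optimal Safe Policies

### A. Fixed PUs

Let $G(x)=x-p\min(x,\eta)$, and define $g_0=1$ and $g_{n+1}=G(g_n)$.

**Theorem 1.** Take any fixed PU, and let $n$ be the number of clear slots among $s,\dots,t-1$. Every policy safe for fixed PUs satisfies
$$\Pr(\Delta_t>t-s)\ge g_n .$$
The policy $\pi_{\rm f}$ is safe for fixed PUs and attains equality for all $s\le t$. With $\epsilon=\lceil\ell\rceil-\ell$ and $\ell=(1-\eta)/(p\eta)$,
$$\Delta_{\rm fix}=d+\frac M2+\frac\mu2\Big[\eta+p(1-\eta)+p^2\eta\,\epsilon(1-\epsilon)\Big].\tag{4}$$

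*Proof:* See Appendix B.

After a collision, $\pi_{\rm f}$ always transmits in the next idle slot. It is therefore not safe for reactive PUs.

### B. Policy Structure for Reactive PUs

Define
$$\mathcal TF(x)=x+\min_{(v,e)\in\mathcal A(x)}Q_{v,e}F(x),\qquad F_0(x)=x/c,\qquad F_{n+1}=\mathcal TF_n .$$

**Theorem 2.** The functions $F_n$ converge uniformly to a convex $F^*$, and $\Delta_{\rm rea}\ge d+F^*(1)/p_I$. Equality holds in each of the following cases.

(i) If $\kappa\le\eta$, that is, $e^\alpha-1\le p\eta$, then $\pi_{\rm g}$ is optimal.

(ii) If $p=1$, then $\pi_u$ is optimal, where $u(x)$ is the largest $v$ minimizing $Q_{v,\eta}F^*(x)$ subject to $(v,\eta)\in\mathcal A(x)$.

*Proof:* See Appendix C.

### C. Calculation of the Average AoI

Put $m_j=(1+\gamma+\dots+\gamma^{j-1})/j$ and
$$K(\gamma)=\sum_{n\ge0}\gamma^n\,m_1m_2\cdots m_n\,(1-m_{n+2}).\tag{5}$$

**Theorem 3.** For all $\alpha,\beta,p,\eta$,
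$$d+K(\gamma)M\ \le\ \Delta_{\rm rea}\ \le\ \bar\Delta(\pi_{\rm g})\ \le\ d+\frac{M}{2-\gamma}+\mu .\tag{6}$$
For fixed $\alpha,\beta,p$,
$$\lim_{\eta\to0}\frac{\Delta_{\rm rea}}{M}=K(\gamma),$$
and rank policies achieve this limit. Moreover, $1/2<K(\gamma)\le1/(2-\gamma)$. As $\gamma\to0$ we have $K(\gamma)=1/2+\gamma/6+O(\gamma^2)$, and as $\gamma\to1$ we have $K(\gamma)\to1$.

*Proof:* See Appendix D.

Under a tight constraint, the PU's ability to react therefore multiplies the minimum AoI by $2K(\gamma)$. For a slow PU this factor is close to $1$. The SIoT can then nearly halve the benchmark's AoI without changing the law of anything the PU observes.

## V. Comparison with the Threshold Policy

The constraint of [1] says that the SIoT uses at most a long-run fraction $\eta$ of the Markov PU's idle slots. In the notation of [1], $\eta_s=\eta hp_I$.

By [1, Theorems 1 and 2, Sec. IV-D], the following policy is optimal under that constraint. After each success it waits $W$ slots, and it then transmits in every idle slot until it succeeds. The wait $W$ is drawn afresh from at most two adjacent nonnegative integers, so that the constraint holds with equality. The paper [1] assumes $\beta>\alpha$, though its derivation does not use this. For any $\alpha,\beta$, let $\Delta_{\rm avg}$ be the average AoI of this policy.

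**Theorem 4.** Let $\bar p=\max(p_B,1/2)$. For all $\alpha,\beta,p,\eta$,
$$\frac{\Delta_{\rm fix}}{\Delta_{\rm avg}}\ \le\ \frac{1+\sqrt{1+4\bar p}}2\ <\ \frac{1+\sqrt5}2 .$$
For each $p$, the supremum of this ratio over $\alpha,\beta,\eta$ equals $(1+\sqrt5)/2$.

*Proof:* See Appendix E.

The supremum is approached by slow PUs that are almost always busy. For $\beta\ge\alpha$ the bound is $(1+\sqrt3)/2\approx1.37$, which we do not claim is sharp.

## VI. Numerical Results

We evaluate the formulas on the four channels of [1, Table I], with $p_I=0.75$ and $p=0.8$. The per-cycle budget $\eta_p$ used there corresponds to $\eta=\eta_p\alpha/h$.

| $\alpha$ | $\eta_p$ | $\Delta_{\rm avg}$, from [1] | $\Delta_{\rm fix}$ | $\bar\Delta(\pi_{\rm g})$, by (6) | Benchmark |
|---|---|---|---|---|---|
| 0.002 | 0.01 | 109.9 | 125.9 | $\le127.1$ | 208.7 |
| 0.01 | 0.01 | 85.8 | 92.9 | $\le94.5$ | 176.0 |
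| 0.002 | 0.05 | 55.4 | 59.2 | $\le60.3$ | 75.2 |
| 0.01 | 0.05 | 22.8 | 25.9 | $\le27.1$ | 42.0 |

The benchmark's AoI exceeds $\Delta_{\rm avg}$ by 36% to 105%. The greedy policy gives the same protection with an excess of at most 19%. In rows 1, 3 and 4 we have $\kappa\le\eta$, so it is exactly optimal among policies safe for reactive PUs.

## VII. Conclusions

Protecting every primary return does not require memoryless access. Against fixed PUs one policy is optimal on every trace, and its worst-case loss to the threshold policy on Markov traffic is the golden ratio. Against reactive PUs the minimum AoI on Markov traffic is asymptotically $K(\gamma)M$ as $\eta\to0$.

At fixed $\eta$ with $\kappa>\eta$ and $p<1$, we have only bounds on $\Delta_{\rm rea}$. PUs that also overhear non-colliding transmissions are outside our model.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* We show by induction on $t$ that, for all $s\le t$,
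$$\Pr(N_{s,t},\ r_t\in dr\mid H_{t-1})=\mathbf 1\{0\le r\le x_{s,t}\}\,dr.\tag{7}$$
For $s=t$ this says that $r_t$ is uniform, which holds at $t=1$. Integrating $u'$ against (7) gives $e=\eta$ and $v=u(x_{s,t})$.

If $\phi$ is nondecreasing and Lipschitz with $\phi(0)=0$, it maps the measure $\phi'(r)\,dr$ on $[0,x]$ to Lebesgue measure on $[0,\phi(x)]$. Given $H_{t-1}$, the type $Z_t$ is independent of the SIoT's history. A busy slot changes nothing.

- In a clear slot, the probability of no success given $r$ is $\phi'(r)$ for $\phi(r)=r-pu(r)$. This gives (7) at time $t+1$ for $s\le t$. The unsuccessful mass fills $[0,1-p\eta]$ and the successful mass fills $[1-p\eta,1]$, so $r_{t+1}$ is uniform.
- In a return slot, conditioning on a collision multiplies the density by $\phi'$ for $\phi=u/\eta$. Conditioning on silence does the same for $\phi(r)=(r-u(r))/(1-\eta)$. In both cases $\phi(1)=1$, so (7) follows for all $s\le t+1$.

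For $\pi_{\rm f}$, apply the same induction without conditioning, and treat return slots as busy slots. ∎

*Lemma 2.* Fix $s$, and put $i_t=\Pr(N_{s,t},Z_t\neq\mathsf B)$ and $j_t=\Pr(N_{s,t},Z_t=\mathsf B)$. A slot followed by a busy slot contains no success, so
$$j_{t+1}=(1-b)j_t+\frac{bp_B}{p_I}\,i_t,\qquad j_s=p_B .$$
Summing over $t$ gives
$$\sum_{t=s}^{T-1}\Pr(N_{s,t})=d-\frac{j_T}b+\frac1{p_I}\sum_{t=s}^{T-1}i_t.\tag{8}$$

In case (a), take any policy safe for reactive PUs. By (2) and (3),
$$\mathbb EF(x_{s,t})-\mathbb EF(x_{s,t+1})\le i_t.\tag{9}$$
Thus $\sum_{t=s}^{T-1}i_t\ge F(1)-L\Pr(N_{s,T})$. Summing (8) over $s\le T$ and using (1), we get
$$\sum_{t<T}\mathbb E\Delta_t\ge T\Big(d+\frac{F(1)}{p_I}\Big)-\Big(\frac1b+\frac L{p_I}\Big)\mathbb E\Delta_T .$$
If the average AoI is finite, then $\mathbb E\Delta_T$ is bounded along a subsequence, and (a) follows.

In case (b), Lemma 1 gives the reverse of (9). Then $\sum_t i_t\le F(1)$, so (8) is at most $d+F(1)/p_I$. Summing over $s$ proves (b). ∎

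## Appendix B: Proof of Theorem 1

Suppose $Z_t=\mathsf C$. The law of $a_t$ is unchanged if $Z_t$ is replaced by $\mathsf R$, so safety gives $\Pr(a_t=1)\le\eta$. Hence
$$\Pr(N_{s,t+1})=\Pr(N_{s,t})-p\Pr(N_{s,t},a_t=1)\ge G(\Pr(N_{s,t})).$$
In other slots $\Pr(N_{s,t})$ is unchanged. Since $G$ is nondecreasing, the lower bound follows. By Lemma 1, $\pi_{\rm f}$ is safe and gives equality. Averaging over Markov traces shows that $\Delta_{\rm fix}=\bar\Delta(\pi_{\rm f})$.

Let $F(x)=(1-h)^{-1}\sum_{n\ge0}G^n(x)$, where $G^n$ is the $n$th iterate. Since $G(x)\le(1-p\eta)x$, we have $F(x)\le x/(\eta c)$. Also $(1-h)[F(x)-F(G(x))]=x$. So (9) holds with equality under $\pi_{\rm f}$ if $x_{s,t}$ is conditioned on the past types alone. The proof of Lemma 2 then gives
$$\Delta_{\rm fix}=d+p\mu\sum_{n\ge0} g_n .$$
We have $g_n=1-np\eta$ for $n\le\lceil\ell\rceil$. From that index on, the sequence is geometric with ratio $1-p$. Therefore
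$$\sum_{n\ge0}g_n=\frac{1+\eta^2}{2p\eta}+\frac{1-\eta}2+\frac{p\eta\,\epsilon(1-\epsilon)}2,$$
which yields (4). ∎

## Appendix C: Proof of Theorem 2

*Convergence.* The operator $\mathcal T$ is monotone and is nonexpansive in the supremum norm. Since $v\le x$, we have $F_1\ge F_0$. The choice $(v,e)=(\eta x,\eta)$ shows that $\mathcal T$ preserves the bound $F(x)\le x/(\eta c)$. So $F_n$ increases to a limit $F^*\le x/(\eta c)$.

If $F$ is convex and continuous, then $Q_{v,e}F(x)$ is jointly convex and continuous on the polytope of admissible $(x,v,e)$. Thus $\mathcal TF$ is convex and lower semicontinuous on $[0,1]$, hence continuous. The increasing limit $F^*$ has the same properties. Dini's theorem gives uniform convergence, so $F^*=\mathcal TF^*$. Lemma 2(a) now gives the lower bound.

*Reduction to $e=\eta$.* Each $F_n$, and $F^*$, is convex, nonnegative and zero at $0$, hence nondecreasing. Given $(v,e)\in\mathcal A(x)$, let $z=(x-v)/(1-e)$ and $v'=v+(\eta-e)z$. Then $(v',\eta)\in\mathcal A(x)$ and $(x-v')/(1-\eta)=z$. Convexity gives
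$$\eta F(v'/\eta)\le eF(v/e)+(\eta-e)F(z).$$
Since $v'\ge v$, it follows that $Q_{v',\eta}F\le Q_{v,e}F$. By Lemma 2(b), it remains to find a profile that minimizes $Q_{v,\eta}F^*$ at every $x$.

*Case (i).* Let $\Lambda=1/(\eta c)+1/(1-h)$. We claim that all slopes of $F_n$ lie in $[1/c,\Lambda]$. The lower bound follows from convexity, $F_n(0)=0$ and $F_n\ge F_0$. The upper bound holds for $n=0$; assume it for $n$. Then, almost everywhere,
$$\partial_vQ_{v,\eta}F_n\le-1-\kappa+h\Lambda=-1-\kappa+\frac\kappa\eta+p\kappa\le0 .$$
So $v=\min(x,\eta)$ is a minimizer. In particular,
$$F_n(1)\le F_{n+1}(1)=1+(1-h)F_n(1-p\eta)+hF_n(1).$$
Hence the chord of $F_n$ over $[1-p\eta,1]$ has slope at most $1/(\eta c)$. Taking left derivatives,
$$F_{n+1}'(1)=1+(1-h)F_n'(1-p\eta)+hF_n'(1)\le1+\frac{1-h}{\eta c}+h\Lambda=\Lambda .$$
This proves the claim. Letting $n\to\infty$ shows that the greedy profile is a minimizer for $F^*$.

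*Case (ii).* For $p=1$ the objective has the form $\phi_1(v)+\phi_2(x-v)$, with $\phi_1$ convex on $[0,\eta]$ and $\phi_2$ convex on $[0,1-\eta]$. Feasibility forces $u(0)=0$ and $u(1)=\eta$.

Let $x<x'$, $v=u(x)$ and $v'=u(x')$. If $v>v'$, convexity gives
$$\phi_2(x-v')+\phi_2(x'-v)\le\phi_2(x-v)+\phi_2(x'-v').$$
Then $v$ is also optimal at $x'$, contradicting the maximality of $v'$. If $x-v>x'-v'$, the same exchange applied to $\phi_1$ shows that $v'-(x'-x)>v$ is optimal at $x$, again a contradiction. So $0\le v'-v\le x'-x$, and $u$ is a profile. ∎

## Appendix D: Proof of Theorem 3

*Step 1: A pantograph equation.* Set $X(z)=1$ for $z\ge1$. Extend $X$ continuously to $(0,1)$ by solving
$$X'(z)=(1+\kappa)X(z/\gamma)-\kappa X(z)$$
backward on $[\gamma,1],[\gamma^2,\gamma],\dots$. On each interval this is a linear ordinary differential equation. Since $\kappa/\gamma=1+\kappa$,
$$X(z)=\kappa\int_z^{z/\gamma}X(w)\,dw\qquad(0<z\le1),\tag{10}$$
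because the two sides have the same derivative and agree at $1$.

A largest zero of $X$ would contradict (10), so $X>0$. Next, $X'(1-)=1$. If $z$ were the largest zero of $X'$ in $(0,1)$, then $X$ would be nondecreasing beyond $z$, giving $X'(z)\ge X(z/\gamma)>0$. Hence $X$ is strictly increasing on $(0,1]$, with $X(z/\gamma)\le X'(z)\le1+\kappa$ there. By (10),
$$X(z)<zX(z/\gamma)\le z\qquad(0<z<1).\tag{11}$$

So $X$ extends to a homeomorphism of $[0,1]$. Define
$$f(x)=\int_0^xX^{-1}(w)\,dw,\qquad Y(z)=\int_0^zX(w)\,dw .$$
Then $f$ is convex and $C^1$, with $0\le f(x)\le x$. For every $z\ge0$ we have $Y(z)=\max_{y\in[0,1]}(zy-f(y))$, attained at $y=X(z)$.

For $x,y\in[0,1]$, let
$$\mathcal L_yf(x)=-yf'(x)+\kappa\big[f(y)-f(x)-(y-x)f'(x)\big].$$
With $z=f'(x)$, equation (10) gives
$$x+\mathcal L_yf(x)=X(z)+\kappa Y(z)-\kappa\Big[\frac{yz}\gamma-f(y)\Big]\ge X(z)+\kappa Y(z)-\kappa Y(z/\gamma)=0.\tag{12}$$
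Equality holds at $y=X(z/\gamma)$.

*Step 2: $f(1)=K(\gamma)$.* Let $\psi(z)=\sum_{n\ge0}c_nz^n$, where
$$c_n=\prod_{j=1}^n\frac{\kappa(1-\gamma^j)}j=\gamma^nm_1\cdots m_n .$$
This function is entire, and comparing coefficients shows that $\psi(z)=1+\kappa\int_{\gamma z}^z\psi$. By this identity and (10), the function
$$\psi(z)Y(z)-\kappa\int_{\gamma z}^z\psi(w)Y(w/\gamma)\,dw$$
has zero derivative on $(0,1)$. It vanishes at $0$, and therefore at $1$.

Now use $Y(z)=z-f(1)$ for $z\ge1$, together with $\kappa\int_\gamma^1\psi=\psi(1)-1$. We obtain
$$f(1)=\psi(1)-\frac1{1-\gamma}\int_\gamma^1w\psi(w)\,dw=\sum_{n\ge0}c_n(1-m_{n+2})=K(\gamma).$$

*Step 3: The lower bound.* Let $(v,e)\in\mathcal A(x)$ with $e>0$, and put $y=v/e$. Bound the first and third terms of $Q_{v,e}f$ from below using the tangent to $f$ at $x$. With (12), this gives
$$Q_{v,e}f(x)-f(x)\ge ec\,\mathcal L_yf(x)\ge-\eta cx.\tag{13}$$
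For $e=0$ the left side is zero. Lemma 2(a) with $F=f/(\eta c)$ gives $\Delta_{\rm rea}\ge d+K(\gamma)M$.

*Step 4: Achieving the limit.* Fix $z_0\in(0,\gamma)$ and let $x_0=X(z_0)$. Put $y(x)=X(f'(x)/\gamma)$ for $x\ge x_0$, and extend it linearly on $[0,x_0]$ with $y(0)=0$. By the bounds on $X'$, the function $y$ is nondecreasing and Lipschitz. It satisfies $y(x)\ge x$ and $y(1)=1$. So $u=\eta y$ is a profile for all small $\eta$.

For $x\ge x_0$, equality holds in (12) at $y=y(x)$. For $x<x_0$, (11) gives $x\le z_0y$. In that range $f'(y)\le z_0/\gamma$, so $\mathcal L_yf(x)\le\kappa f(y)\le(1+\kappa)z_0y$. Thus, for all $x$,
$$x+\mathcal L_yf(x)\le(2+\kappa)z_0\,y .$$

Let $\omega$ be the modulus of continuity of $f'$, and take $\eta\le1/2$. The two tangent approximations in (13) involve steps of length at most $2\eta$. Their total error is at most $(c+h)\eta y\,\omega(2\eta)$. Put
$$\delta=(2+\kappa)z_0+(1+\kappa)\omega(2\eta),\qquad F(x)=\frac{f(x)+\delta x}{\eta c}.$$
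Then
$$x+Q_{\eta y,\eta}F(x)-F(x)\le x+\mathcal L_yf(x)+(1+\kappa)y\,\omega(2\eta)-\delta y\le0 .$$
By Lemma 2(b), $\bar\Delta(\pi_u)\le d+(K(\gamma)+\delta)M$. Let $\eta\to0$ and then $z_0\to0$.

*Step 5: The greedy policy.* Write $Q$ for $Q_{\min(x,\eta),\eta}$. Take $F(x)=Ax^2+Bx$, with $A=1/(\eta(2c+h))$ and $B=\kappa A+1/c$.

For $x\ge\eta$,
$$Q(x^2)=x^2-2c\eta x+cp\eta^2+\frac{h\eta(1-x)^2}{1-\eta},$$
and the last term is at most $h\eta(1-x)$. Hence $x+QF-F\le Acp\eta^2-\eta\le0$.

For $x<\eta$ we have $Q(x^2)\le x^2+hx$. Hence $x+QF-F\le x(1+Ah-Bc)=0$.

Lemma 2(b) applies, and $F(1)/p_I=M/(2-\gamma)+\mu$. This completes (6).

*Step 6: Properties of $K$.* We have $K=f(1)=1-\int_0^1X$, so (11) gives $K>1/2$. Dividing (6) by $M$ and letting $\eta\to0$ gives $K\le1/(2-\gamma)$. The terms $n=0,1$ of (5) give the expansion at $0$, since the remaining terms sum to at most $\gamma^2/(1-\gamma)$.

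Finally, iterating (11) gives $X(z)\le z^{k/2}$ whenever $\gamma^k\ge\sqrt z$. So $X(z)\to0$ for each $z<1$ as $\gamma\to1$, and $K\to1$. ∎

## Appendix E: Proof of Theorem 4

*Step 1: The two ages.* Under the threshold policy, the time between successes is $D+S$. Here $D$ counts the slots before the first attempt. The variable $S$ counts the remaining slots and is independent of $D$.

The policy that transmits in every idle slot has inter-success time $S$, with mean $\mu$. Its average AoI is $d+\mu$, the benchmark formula at $\eta=1$. By the renewal-reward theorem, $\mathbb E[S(S+1)]=2\mu(\mu+d)$.

Since the constraint is tight, $\mathbb E[D+S]=M$. With $m=\mathbb ED=M-\mu$, we get
$$2M\Delta_{\rm avg}=\mathbb E[D(D+1)]+2\mu(m+\mu+d).\tag{14}$$
From (4), using $p\le1$ and $\epsilon(1-\epsilon)\le1/4$,
$$2M\Delta_{\rm fix}\le m^2+2md+2\mu d+3\mu m+\tfrac94\mu^2.\tag{15}$$

*Step 2: A variance bound.* Write $D=W+J$, where $J$ counts the busy slots between the end of the wait and the first attempt. Given $W$, we have $J>0$ with probability $p_B(1-\lambda^W)$. In that case $J$ is geometric with mean $1/b$. In particular, $\operatorname{Cov}(W,J)\ge0$.

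Put $\sigma=1-\mathbb E\lambda^W$ and $q=p_B\sigma$. Then $\operatorname{Var}J=(2q-q^2)/b^2-q/b$ and $m\ge q/b$. Therefore
$$\mathbb E[D(D+1)]\ge m^2+\frac{2q-q^2}{b^2}.$$

Let $y=(1-\lambda)\mathbb EW$. If $W$ equals $k+1$ with probability $\theta$ and $k$ otherwise, then
$$1-\sigma=\lambda^k\big(1-\theta(1-\lambda)\big)\le e^{-y}.$$
Hence $y-\sigma\le-\ln(1-\sigma)-\sigma\le\sigma^2/(2(1-\sigma))$. Also $bm=p_Iy+p_B\sigma=\sigma+p_I(y-\sigma)$. Together these give $p_I\sigma^2\ge2(bm-\sigma)(1-\sigma)$, and so
$$\begin{aligned}\frac{2q-q^2}{p_B}&=1-(1-\sigma)^2+p_I\sigma^2\\&\ge1+(1-\sigma)^2-2(1-bm)(1-\sigma)\\&\ge1-\big((1-bm)^+\big)^2 .\end{aligned}$$
Multiplying the last expression by $p_B/b^2$ gives $\max_{0\le\xi\le m}(2\xi d-p_B\xi^2)$. Since $\bar p\ge p_B$,
$$\mathbb E[D(D+1)]\ge m^2+V,\qquad V=\max_{0\le\xi\le m}(2\xi d-\bar p\xi^2).\tag{16}$$

*Step 3: The inequality.* Let $R=(1+\sqrt{1+4\bar p})/2$. Then $R(R-1)=\bar p$ and $1.366<R<1.619$. By (14)–(16), the quantity $2M(R\Delta_{\rm avg}-\Delta_{\rm fix})$ is at least
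$$\big[(R-1)m^2-2md+RV\big]+\big(2R-\tfrac94\big)\mu^2+\mu\big[2(R-1)d-(3-2R)m\big].\tag{17}$$

Suppose first that $m\le d/\bar p$. Then $V=2md-\bar pm^2$, and the first bracket equals $(R-1)m[2d-(R^2-1)m]$. This is nonnegative because $(R^2-1)/\bar p=1+1/R<2$. The middle term is positive. The last bracket is nonnegative because $m\le2d$ and $3-2R<R-1$.

Suppose next that $m>d/\bar p$. Then $V=d^2/\bar p$. With $\zeta=m-d/(R-1)$, expression (17) equals
$$(R-1)\zeta^2-(3-2R)\mu\zeta+\big(2R-\tfrac94\big)\mu^2+\frac{2\bar p-1}{R-1}\,\mu d .$$
The last term is nonnegative. The quadratic form is nonnegative because $|3-2R|<0.27$, $R-1>0.36$ and $2R-9/4>0.48$. This proves the bound.

*Step 4: Sharpness.* Let $\varphi=(1+\sqrt5)/2$ and $\beta=\alpha^2$, and let $\alpha\to0$. Choose $\eta=\mu/(\mu+\varphi/b)$, so that $bm=\varphi$. Then $b\to0$, $b\mu\to0$ and $bd=p_B\to1$.

By (4), $2b^2M\Delta_{\rm fix}\to\varphi^2+2\varphi$. Since $\operatorname{Var}W\le1/4$ and $\operatorname{Var}J\le1/b^2$, (14) gives $2b^2M\Delta_{\rm avg}\le\varphi^2+1+o(1)$. The ratio therefore has lower limit at least
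$$\frac{\varphi^2+2\varphi}{\varphi^2+1}=\varphi .\qquad∎$$
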